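# Gibbs probability functions and latent geometry for edge-exchangeable graphs on finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the edge-exchangeable multigraphs on finite populations whose probability function is, for every population size, proportional to one fixed product of weights over connected components. The problem is equivalent to extending Lukacs's characterization of the gamma distribution from i.i.d. sequences to symmetric, dissociated, exchangeable arrays. There are six families of solutions. Two of them are latent position models, with edge rates built from squared distances between Gaussian points, although the hypothesis mentions no geometry.

## 1 Introduction

Records of messages, trades, and collaborations grow in two ways: more interactions are observed, and more individuals are included. Each way has its own symmetry. Invariance under relabeling individuals leads to the Aldous–Hoover representation [1, 2], and invariance under reordering interactions leads to edge exchangeability [3, 4].

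Cai, Campbell, and Broderick [5] (see also [6]) represented every edge-exchangeable graph by a *graph paintbox*. With practical inference in mind, they also studied *exchangeable vertex probability functions* (EVPFs), under which the probability of a graph depends only on its degrees. Having an EVPF does not by itself remove the main obstacle to inference, however. In their frequency models, vertices $i\neq j$ are joined with probability proportional to $w_iw_j$. The likelihood is therefore divided by a power of $\sum_{i\ne j}w_iw_j$, which couples all of the weights.

For clustering, the way around this obstacle is well understood. A sum of i.i.d. gamma variables is independent of their proportions, so the normalizer can be integrated out separately. Lukacs [7] proved that no other nondegenerate positive law has this property. The resulting partitions form the finite branch of the Gnedin–Pitman classification of product-form probability functions [8], and they underlie inference for mixtures of finite mixtures [9]. Battiston et al. [10] classified product-form feature allocations.

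For graphs, the familiar examples are borrowed from partitions. One can place a Dirichlet prior on the pairs of vertices, or on the vertices themselves, as in the finite Hollywood model [4] and Pittel's multigraph process [11, 12]. There are also Lukacs theorems for random matrices and symmetric cones [13–15], but these begin with independent variables in a cone that is given in advance.

In this paper, we find all product-form probability functions for edge-exchangeable graphs on finite populations, where the same component weights serve every population size. The weight of a component may be any function of its isomorphism class. We first show that these models correspond exactly to dissociated exchangeable arrays with the Lukacs property (Theorem 3.2). We then classify those arrays, with no assumption on moments, densities, or rank (Theorem 4.1).

The list contains loopless latent position models with closed-form normalizers, which to our knowledge have not been used as edge-exchangeable models. It also shows that product form rules out assortative communities and nontrivial exponential random graph models with finitely many subgraph counts. The latter conclusion is an edge-sampling counterpart of the inconsistency under vertex sampling found by Shalizi and Rinaldo [16].

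Sections 2–4 state the results, and the Appendix contains the proofs of both theorems. Infinite populations are not treated.

## 2 Gibbs families

A graph with $n$ edges on the population $[k]=\{1,\dots,k\}$ is a sequence of $n$ ordered pairs from $[k]$. Loops, repeated edges, and isolated vertices are allowed. The order within a pair is only a counting convention, and no probability below depends on it.

A *weight function* $W$ assigns a nonnegative number to each isomorphism class of finite undirected multigraphs, subject to
$$W(G\sqcup H)=W(G)W(H),\qquad W(\bullet)=1,$$
where $\bullet$ is an isolated vertex. Let $Z_{n,k}$ be the sum of $W$ over the $k^{2n}$ graphs with $n$ edges on $[k]$.

For example, write $(x)_n=x(x+1)\cdots(x+n-1)$ and take $W(G)=\prod_i(\alpha)_{\deg i}$. Summing over the possible next edges multiplies $W(G)$ by $(2n+k\alpha)(2n+k\alpha+1)$. This factor is the same for every $G$, so the normalized weights describe a single growing graph sequence, the finite Hollywood model. If graphs with loops are instead given weight zero, the factor becomes $(2n+k\alpha)^2-\sum_i(\deg i+\alpha)^2$. It now depends on $G$, and consistency is lost.

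**Definition 2.1.** A weight function $W$ defines a *Gibbs family* if, for every $k\ge2$, all $Z_{n,k}$ are positive and
$$p_k(G)=W(G)/Z_{n,k}$$
gives the law of the first $n$ edges of one infinite random sequence of edges on $[k]$.

Each such sequence is both edge-exchangeable and vertex-exchangeable. The populations also fit together: conditioning the first $n$ edges under $p_{k+1}$ to avoid vertex $k+1$ gives $p_k$.

## 3 The Lukacs property

By an *array* we mean nonnegative random variables $\mu_{ij}=\mu_{ji}$, $i,j\in\mathbb N$, that are

- *jointly exchangeable*: their law is invariant under relabeling $\mathbb N$;
- *dissociated*: their restrictions to disjoint sets of vertices are independent; and
- not all almost surely zero.

These are the weighted graphs generated by a single graphon. By the Aldous–Hoover theorem [17, Ch. 7], there are i.i.d. uniform variables $\vartheta_i$ (the *types*) and $\vartheta_{\{i,j\}}$ such that $\mu_{ii}=f_0(\vartheta_i)$ and $\mu_{ij}=f(\vartheta_i,\vartheta_j,\vartheta_{\{i,j\}})$ for $i\ne j$. We write
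$$M_k=\sum_{i,j\le k}\mu_{ij},\qquad \mu^G=\prod_{(i,j)\in G}\mu_{ij},\qquad h(\vartheta_1,\vartheta_2)=\mathbb E[\mu_{12}\mid\vartheta_1,\vartheta_2],$$
and call $h$ the *mean kernel*.

An array gives a paintbox for each population. Cut $(0,1)$ into intervals of lengths $\mu_{ij}/M_k$, and let $C_i$ be the union of those whose index contains $i$. When the diagonal vanishes, this is a regular graph paintbox in the sense of [5].

**Definition 3.1.** An array is a *Lukacs array* if, for every $k\ge2$ and conditionally on $M_k>0$, the total $M_k$ is independent of $(\mu_{ij}/M_k)_{i,j\le k}$.

**Theorem 3.2.** *Every Lukacs array has finite moments. The formula $W(G)=\mathbb E\mu^G$ is a bijection between laws of Lukacs arrays and weight functions that define Gibbs families. Under it, $p_k$ is the law of edges drawn independently from $(\mu_{ij}/M_k)_{i,j\le k}$, conditionally on $M_k>0$.*

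## 4 Latent geometry and probability functions

Let $\Gamma(\alpha)$ denote the gamma law with shape $\alpha$ and scale one, with $\Gamma(0)$ the point mass at zero. Below, the variables attached to different vertices are independent, and $w_i\sim\Gamma(\alpha)$ is independent of $\tau_i\sim\Gamma(\rho)$.

**Theorem 4.1.** *An array is a Lukacs array iff, up to a positive constant factor, it has one of the following laws.*

1. ***Uniform.*** *$\mu_{ij}=\alpha$ for $i\ne j$, and $\mu_{ii}=\rho$.*
2. ***Dirichlet.*** *The variables $2\mu_{ij}\sim\Gamma(\alpha)$, $i<j$, and $\mu_{ii}\sim\Gamma(\rho)$ are independent.*
3. ***Additive.*** *$\mu_{ij}=w_i+w_j$ for $i\ne j$, and $\mu_{ii}=\rho w_i$.*
4. ***Product.*** *$\mu_{ij}=w_iw_j$ for all $i,j$.*
5. ***Euclidean.*** *For an integer $d\ge1$ and points $y_i\sim N(0,I_d/2)$ independent of the $\tau_i$,*
$$2\mu_{ij}=\tau_i+\tau_j+|y_i-y_j|^2\quad\text{for all }i,j.$$
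6. ***Hyperbolic.*** *For an integer $d\ge0$ and points with $y_i\mid w_i,\tau_i\sim N(0,I_d/(2w_i))$,*
$$2\mu_{ij}=w_i\tau_j+w_j\tau_i+w_iw_j|y_i-y_j|^2\quad\text{for all }i,j.$$

*Here $\rho\ge0$ throughout. In families 1 and 2, $\alpha\ge0$ and $\alpha+\rho>0$. Elsewhere $\alpha>0$, and in family 6, $\rho+d>0$. Consequently, these six families give all Gibbs families.*

Lukacs's theorem for i.i.d. sequences is the case of diagonal arrays. The normalizers are as follows.

| Family | $Z_{n,k}$ |
|---|---|
| Uniform | $(k(k-1)\alpha+k\rho)^n$ |
| Dirichlet | $\big(\binom k2\alpha+k\rho\big)_n$ |
| Additive | $(2k-2+\rho)^n\,(k\alpha)_n$ |
| Product | $(k\alpha)_{2n}$ |
| Euclidean | $k^n\,(k\rho+(k-1)d/2)_n$ |
| Hyperbolic | $(k\alpha)_n\,(k\rho+(k-1)d/2)_n$ |

In family 6, $\mu_{ij}$ is the Minkowski inner product of the vectors $(w_i,\ \tau_i+w_i|y_i|^2,\ w_iy_i)$. These vectors have a Riesz distribution on the Lorentz cone, whose independence properties are known [15, 18, 19]. The substance of Theorem 4.1 is necessity: the cone, its finite dimension, and the distribution on it are all forced.

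Setting $\rho=0$ makes every family except the fourth loopless. Family 6 then becomes a frequency model multiplied by a squared distance, $\mu_{ij}\propto w_iw_j|y_i-y_j|^2$. Thus a distance factor can remove the loops while keeping the product form.

For inference, suppose the population size has a prior $\pi$ on $\{2,3,\dots\}$ and vertex labels are not observed. An edge-labeled, oriented graph with $n$ edges and $K$ non-isolated vertices then has probability
$$V_{n,K}\prod_{\text{components }C}W(C),\qquad V_{n,K}=\sum_{k\ge K}\frac{\pi(k)\,k!}{(k-K)!\,Z_{n,k}}.$$
The posterior of $k$ therefore depends only on $(n,K)$. Given $k$, the posterior paintbox is obtained by tilting the law of the array by $\mu^G$ and then normalizing. The latent variables of different components remain independent under this tilt.

The classification also shows what product form cannot do.

**Corollary 4.2.** *Let $W$ define a Gibbs family.*

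*(a) If the family is loopless and $W$ depends only on the degrees, the family is uniform.*

*(b) If $\log W$ is a finite linear combination of counts of connected subgraphs, taken in the multigraph or in its underlying simple graph, the family is uniform.*

*(c) The mean kernel has at most one positive eigenvalue. In particular, for two sets of types, the mean edge rate between them is at least the geometric mean of the mean rates within them.*

*Proof.* The mean kernel has rank at most one in families 1, 2, and 4. In families 3, 5, and 6 it is a Minkowski inner product of at least two linearly independent coordinates. This proves (c).

For (a), a four-cycle has the same degrees as two disjoint double edges, so $\operatorname{tr}h^4=(\mathbb E\mu_{12}^2)^2$. Since $\operatorname{tr}h^4\le(\operatorname{tr}h^2)^2\le(\mathbb E\mu_{12}^2)^2$, the kernel has rank one and $\mu_{12}=h(\vartheta_1,\vartheta_2)$. The only loopless family with both properties is the first.

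For (b), $\log\mathbb E\mu_{12}^n$ is a polynomial in $n\ge1$. By the table it is at most $O(n\log n)$, and it is convex, so it is affine. Hence $\mu_{12}$ is bounded and not identically zero, which again leaves only the first family. ∎

## 5 Conclusions and future directions

We have classified the edge-exchangeable graphs on finite populations that share one product-form weight function across population sizes. In the loopless setting, every nonuniform example depends on more than the degrees, so a probability function of this form has to go beyond the EVPF.

Several questions remain open. We have not classified exchangeable arrays with the Lukacs property that are not dissociated. Hypergraphs may lead to symmetric cones of higher rank. Finally, although the normalizers are explicit, we have not studied the cost of computing or approximating the weight of a large component.

## Appendix: Proofs

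A graph is *admissible* if $W(G)>0$. Its *size* is $(n,k)$, where $k$ counts isolated vertices too. We write $G+ij$ for $G$ with one more edge. For a function $x$ of the type, we put $x_i=x(\vartheta_i)$ and $x(G)=\sum_{i\in G}x_i$. Similarly, $\mu(G,H)=\sum_{i\in G,j\in H}\mu_{ij}$ and $M(G)=\mu(G,G)$.

### A.1 Proof of Theorem 3.2

Suppose $W$ defines a Gibbs family. Consistency says that
$$\sum_{i,j\in G}W(G+ij)=Q(n,k)\,W(G),\tag{1}$$
where $Q(n,k)=Z_{n+1,k}/Z_{n,k}$ for $k\ge2$. In particular, adding edges to an inadmissible graph leaves it inadmissible. So (1) also holds for $k=1$, where there is only one graph of each size.

For admissible $G$ and $H$, put
$$\beta(G,H)=\sum_{i\in G,\,j\in H}\frac{W(G\sqcup H+ij)}{W(G)W(H)}.$$
This is additive under disjoint union in each argument. By (1), $2\beta(G,H)=Q(G\sqcup H)-Q(G)-Q(H)$, so $\beta$ depends only on the two sizes.

The admissible sizes include $(0,1)$ and every $(n,k)$ with $k\ge2$. Hence $\beta$ extends to a symmetric bilinear form on $\mathbb R^2$. The difference $Q(G)-\beta(G,G)$ is additive, so
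$$Q(G)=\beta(G,G)+\text{a linear function of the size}.\tag{2}$$
From now on $Q$ denotes this polynomial.

For fixed $n$, we have $Q(n,k)/Q(0,k)\to1$ as $k\to\infty$. This is clear if $\beta(\bullet,\bullet)>0$. Otherwise only loops occur, so $\beta=0$ and $Q(0,k)$ is a positive multiple of $k$.

By de Finetti's theorem, $p_k$ is directed by a random probability matrix, which is symmetric because $W$ ignores orientation. Multiply this matrix by $Q(0,k)$. Its mixed moments then converge to $W(G)$ as $k\to\infty$. A subsequential weak limit $\mu$ satisfies $\mathbb E\mu^G=W(G)$.

By (2), $\mathbb EM_k^j=\prod_{i<j}Q(i,k)\le C_k^j(j!)^2$, so $\sqrt{M_k}$ has an exponential moment. Taking square roots with independent random signs shows that the law of $\mu$ is determined by its moments. It also shows that polynomials in $M_k$ are dense in $L^2(\sigma(M_k))$. The symmetry and multiplicativity of $W$ now give joint exchangeability and dissociation.

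Iterating (1) gives $\mathbb E[\mu^GM_k^j]=p_k(G)\,\mathbb EM_k^{n+j}$ for every $j$. Thus $\mathbb E[\mu^G\mid M_k]=p_k(G)M_k^n$. This proves the Lukacs property and the description of $p_k$.

Conversely, let $\mu$ be a Lukacs array. The totals $M'$ and $M''$ on $\{1,2\}$ and $\{3,4\}$ are independent and not identically zero. Choose $\epsilon\in(0,1)$ so that
$$c=\mathbb P(M'>\epsilon M_4,\ M''>\epsilon M_4\mid M_4>0)>0.$$
Then $c\,\mathbb P(M_4>u)\le\mathbb P(M_4>\epsilon u)^2$. Iterating gives $\mathbb P(M_4>u_0\epsilon^{-j})\le2^{-2^j}$ for a large $u_0$, so all moments are finite. Independence now gives, for $n\ge1$,
$$\mathbb E\mu^G=\mathbb E[M_k^n]\;\mathbb E[(\mu/M_k)^G\mid M_k>0].$$
Hence $W(G)=\mathbb E\mu^G$ defines a Gibbs family. ∎

### A.2 The six families have the Lukacs property

Family 1 is trivial. For families 2–4, use the independence of a sum of gamma variables from their proportions.

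In family 6, fix $k$ and put
$$U=\sum_i w_i,\qquad \bar y=\frac1U\sum_i w_iy_i,\qquad \zeta_i=\sqrt{w_i}\,(y_i-\bar y),\qquad S=\sum_i(\tau_i+|\zeta_i|^2).$$
Then
$$M_k=US,\qquad 2\mu_{ij}=w_i\tau_j+w_j\tau_i+|\sqrt{w_j}\,\zeta_i-\sqrt{w_i}\,\zeta_j|^2 .$$
Given $w$, the vector $\zeta$ is isotropic Gaussian, with variance $1/2$, on a subspace of dimension $(k-1)d$ that depends only on $w/U$. Therefore $U\sim\Gamma(k\alpha)$, $S\sim\Gamma(k\rho+(k-1)d/2)$, and the triple $(w/U,\tau/S,\zeta/\sqrt S)$ are independent. The triple determines $\mu/M_k$.

Family 5 is the same calculation with $w_i=1$. The table follows from $Z_{n,k}=\mathbb EM_k^n$.

### A.3 Two gamma coordinates

The remainder of the Appendix proves necessity. Let $\mu$ be a Lukacs array.

If $\mu_{12}=0$ almost surely, then $Q=qn+q'k$ with $q\ge0$ and $q'>0$. The i.i.d. diagonal entries have moments $\prod_{i<j}(q'+qi)$, so they are constant or gamma. These are families 1 and 2 with $\alpha=0$.

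Otherwise, rescale so that $\beta(\bullet,\bullet)=\mathbb E\mu_{12}=1$. For admissible graphs, define
$$\mathbb E_G[\,\cdot\,]=\frac{\mathbb E[\mu^G\,\cdot\,]}{W(G)},\qquad x_H(\vartheta)=\mathbb E_H\,h(\vartheta,H),$$
where $h(\vartheta,H)=\sum_{j\in H}h(\vartheta,\vartheta_j)$. Extend sizes and $x_H$ linearly to formal real combinations $H$ of admissible graphs. All these functions have finite moments, and
$$\mathbb E_G\,x_H(G)=\beta(G,H).\tag{3}$$
Let $e=(1,0)$ be the change in size caused by adding an edge.

**Lemma A.1.** *Up to null sets, $x_H$ depends only on the linear form $\beta(\cdot,H)$. There are $\sigma_1\ge\sigma_2\ge0$ such that, with $\ell_1=k+\sigma_1n$ and $\ell_2=k+\sigma_2n$,*
$$\beta(G,H)=\tfrac12\big(\ell_1(G)\ell_2(H)+\ell_2(G)\ell_1(H)\big).$$

*Proof.* Let $C(G;H,H')=\operatorname{Cov}_G(x_H(G),x_{H'}(G))$, extended linearly in $G$. Apply (3) to the graphs obtained by joining $G$ and $H$ with one edge, and sum with their weights. This gives
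$$\mathbb E_{G\sqcup H}\big[\mu(G,H)\,(x_{H'}(G)+x_{H'}(H))\big]=\beta(G,H)\,\beta(G+H+e,H').$$
Integrate out $H$ in the first term and $G$ in the second to obtain
$$C(G;H,H')+C(H;G,H')=\beta(G,H)\beta(e,H').$$
Using this for the triples $(G,H,H)$ and $(H,H,G)$ gives
$$\operatorname{Var}_G x_H(G)=\beta(G,H)\beta(e,H)-\tfrac12\beta(H,H)\beta(e,G).\tag{4}$$
If $\beta(\cdot,H)=0$, then (3) and (4) with $G=\bullet$ give $x_H=0$. This proves the first claim.

Since $\beta$ is nonnegative on admissible graphs, letting $n\to\infty$ shows that $\beta(e,\bullet)\ge0$ and $\beta(e,e)\ge0$. If $\beta(e,e)>0$, choose $H$ of nonzero size with $\beta(e,H)=0$, and $G$ with $\beta(e,G)>0$. Then (4) gives $\beta(H,H)\le0$. So in every case $\beta$ fails to be positive definite. Its quadratic form therefore factors over $\mathbb R$, and the signs of its coefficients give $\sigma_1,\sigma_2\ge0$. ∎

Let $a$ and $b$ be the functions $x_H$ for which $\beta(\cdot,H)$ equals $\ell_1$ and $\ell_2$, respectively. If $\sigma_1=\sigma_2$, then $a=b=x_\bullet$. In all cases $\mathbb Ea=\mathbb Eb=1$ and
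$$x_H=\tfrac12\big(\ell_2(H)\,a+\ell_1(H)\,b\big).\tag{5}$$
We regard a constant as a gamma variable with scale zero.

**Lemma A.2.** *Let $G$ be admissible. If $\sigma_1>\sigma_2$, then under $\mathbb E_G$ the sums $a(G)$ and $b(G)$ are independent gamma variables, with means $\ell_1(G),\ell_2(G)$ and scales $\sigma_1,\sigma_2$. If $\sigma_1=\sigma_2$, then $a(G)$ is gamma with mean $\ell_1(G)$ and scale $\sigma_1/2$.*

*Proof.* Let $H=\sum_rc_rH_r$ and $x=x_H$. Symmetrizing in $r$ and $r'$ and using Lemma A.1, we get
$$\begin{aligned}\sum_rc_r\mathbb E_{H_r}[h(\vartheta,H_r)\,x(H_r)]&=\tfrac12\sum_{r,r'}c_rc_{r'}\,\mathbb E_{H_r\sqcup H_{r'}}\big[h(\vartheta,H_r\sqcup H_{r'})\,\mu(H_r,H_{r'})\big]\\&=\tfrac12\sum_{r,r'}c_rc_{r'}\,\beta(H_r,H_{r'})\,(x_{H_r}+x_{H_{r'}}+x_e)(\vartheta).\end{aligned}$$
Equivalently,
$$\sum_rc_r\mathbb E_{H_r}\big[h(\vartheta,H_r)\,\big(x(H_r)-\beta(H_r,H)\big)\big]=\tfrac12\beta(H,H)\,x_e(\vartheta).\tag{6}$$

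Now attach disjoint graphs $H_{r_1},\dots,H_{r_j}$ to $G$, each by one edge. For the resulting graph $G'$, equation (3) reads
$$\mathbb E_{G'}\Big[x(G)+\sum_{i\le j}\big(x(H_{r_i})-\beta(H_{r_i},H)\big)\Big]=\beta(G,H)+j\beta(e,H).$$
Multiply by $W(G')W(G)^{-1}\prod_i\big(c_{r_i}/W(H_{r_i})\big)$, and sum over all choices of graphs and attaching edges. Inadmissible $G'$ contribute zero.

Integrating out an attached graph produces a factor $x(G)$. The exception is the graph that carries the centered term, which by (6) produces $\frac12\beta(H,H)x_e(G)$. With $X=x(G)$, we obtain
$$\mathbb E_GX^{j+1}=\beta(G,H)\,\mathbb E_GX^j+j\,\mathbb E_G\Big[X^{j-1}\Big(\beta(e,H)X-\tfrac12\beta(H,H)x_e(G)\Big)\Big].$$

Suppose $\sigma_1>\sigma_2$ and take $x=sa+tb$. Then $\beta(H,H)=4st$ and $\beta(e,H)=s\sigma_1+t\sigma_2$. By (5), the inner parenthesis equals $s^2\sigma_1a(G)+t^2\sigma_2b(G)$. As $s$ and $t$ vary, the recursion determines the joint moments of degree $j+1$ from those of degree $j$. The stated independent gamma variables satisfy the same recursion, by integration by parts, and their law is determined by its moments.

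If $\sigma_1=\sigma_2$, take $H=\bullet$. The recursion becomes $\mathbb E_GX^{j+1}=(\ell_1(G)+j\sigma_1/2)\,\mathbb E_GX^j$, which identifies the stated gamma law. ∎

### A.4 The remaining coordinates

For all $i$ and $j$, define
$$D_{ij}=\tfrac12(a_ib_j+a_jb_i)-\mu_{ij},\qquad T_k=\sum_{i,j\le k}D_{ij}=a([k])\,b([k])-M_k.$$
By (5), the kernel $\mathbb E[D_{12}\mid\vartheta_1,\vartheta_2]$ integrates to zero in each argument. Let $\lambda_r$ be its nonzero eigenvalues. Then
$$\frac{T_k}{k}\ \xrightarrow{\ \mathrm d\ }\ T=\mathbb ED_{11}+\sum_r\lambda_r(g_r^2-1)+\eta g_0,\tag{7}$$
where the $g_r$ are independent standard normal variables and $\eta^2=2\,\mathbb E\operatorname{Var}(\mu_{12}\mid\vartheta_1,\vartheta_2)$.

The first term comes from the law of large numbers. The second is the limit theorem for degenerate $U$-statistics with a square-integrable kernel [20, Sec. 5.5.2]. The third comes from Lyapunov's central limit theorem, applied conditionally on the types to the variables $h(\vartheta_i,\vartheta_j)-\mu_{ij}$. Its conditional limit does not depend on the types, which gives the independence.

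**Lemma A.3.** *If $\sigma_1=0$, the array belongs to family 1 or 2.*

*Proof.* Here $a=b=1$ and $Q=k^2+qn+q'k$ with $q\ge0$. If $q=0$, every $M_k$ is constant, and we have family 1.

Otherwise $M_k/q\sim\Gamma((k^2+q'k)/q)$, so $T$ is Gaussian. Its fourth cumulant $48\sum_r\lambda_r^4$ vanishes, and hence $h=1$.

Put $Y_{ij}=2\mu_{ij}/q$ for $i<j$, put $Y_{ii}=\mu_{ii}/q$, and let $\alpha=2/q$. Equation (1) says that, for every polynomial $\phi$ in the variables on $[4]$,
$$\mathbb E\sum_{i\le j\le4}\Big(Y_{ij}-\mathbb EY_{ij}-Y_{ij}\frac{\partial}{\partial Y_{ij}}\Big)\phi=0.$$
The monic Laguerre polynomials $P_r$ for $\Gamma(\alpha)$ satisfy $(y-\alpha-y\partial_y)P_r=P_{r+1}+rP_r$. Let $h_r=\mathbb E[P_r(Y_{12})\mid\vartheta_1,\vartheta_2]$. We know that $h_1=0$.

Suppose $r\ge2$ and $h_{r-1}=0$, and take
$$\phi=P_r(Y_{12})P_r(Y_{23})P_r(Y_{34})P_{r-1}(Y_{14}).$$
Every term that retains the factor $P_{r-1}(Y_{14})$ has mean zero. The one remaining term gives $\operatorname{tr}h_r^4=0$, so $h_r=0$.

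By induction, the off-diagonal $Y_{ij}$ are i.i.d. $\Gamma(\alpha)$ given the types. The diagonal entries are functions of the types, and $Y_{11}=M_1/q$ is gamma with scale one. This is family 2. ∎

Assume from now on that $\sigma_1>0$. Put $N(G)=a(G)b(G)$ and $R(G)=M(G)/N(G)$. The mean of $N(G)$ under $\mathbb E_G$ is
$$\tilde Q=\ell_1\ell_2\quad\text{if }\sigma_1>\sigma_2,\qquad\qquad\tilde Q=\ell_1(\ell_1+\sigma_1/2)\quad\text{if }\sigma_1=\sigma_2.$$
By Lemma A.2, adding $j$ edges on the vertices of $G$ biases the law of $(a(G),b(G))$ by $N(G)^j$. Together with (1), this gives
$$\mathbb E_G[R(G)^j\mid a(G),b(G)]=\prod_{i<j}\frac{Q(n+i,k)}{\tilde Q(n+i,k)}.\tag{8}$$
The factors are bounded. So $R(G)$ is bounded and independent of $(a(G),b(G))$, and its law depends only on the size of $G$.

**Lemma A.4.** *There are an integer $d\ge0$, a function $z$ of the type with values in $\mathbb R^d$, and a constant $m$, with the following properties.*

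*(a) The coordinates of $z$ are centered and linearly independent, and $D_{ij}=z_i\cdot z_j$ for $i\ne j$.*

*(b) We have $\mathbb E[D_{11}-|z_1|^2]=m$, and $T_k\ge m\,a([k])$ for $k\ge2$. If $\sigma_2>0$, then $m=0$.*

*(c) For some nonnegative integers with $d_1+d_2=d$,*
$$Q=\begin{cases}\ell_1\ell_2-\frac12d_2\sigma_2\ell_1-\frac12d_1\sigma_1\ell_2,&\sigma_1>\sigma_2>0,\\[2pt] \ell_1(k-m)-\frac12d\sigma_1k,&\sigma_2=0,\\[2pt] \ell_1\big(\ell_1-\frac12(d-1)\sigma_1\big),&\sigma_1=\sigma_2.\end{cases}$$

*Proof.* By (2), $\tilde Q-Q$ is linear. Write it as $\gamma_1\ell_1+\gamma_2\ell_2$ if $\sigma_1>\sigma_2$, and as $\gamma_1\ell_1+\gamma_2k$ if $\sigma_1=\sigma_2$. Set $m=\gamma_1$ if $\sigma_2=0$, and $m=0$ otherwise.

Let $R_k=M_k/N([k])$ with $k\ge2$. The factors in (8) tend to $1-m/k$ as $i\to\infty$, so $R_k\le1-m/k$. Since $b=1$ when $\sigma_2=0$, this gives $T_k\ge m\,a([k])$.

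In particular, $T$ is bounded below. By (7), it follows that $\eta=0$, that every $\lambda_r$ is positive, and that $\sum_r\lambda_r<\infty$.

Since $N([k])/k^2\to1$, the uniformly bounded variables $R_k^{\lfloor uk\rfloor}$ converge in law to $e^{-uT}$ for each $u>0$. Take logarithms in (8) with $n=0$ and pass to the Riemann integral. Differentiating the limit in $u$ gives
$$\mathbb ED_{11}-\sum_r\lambda_r+\sum_r\frac{\lambda_r}{1+2\lambda_ru}=\begin{cases}\dfrac{\gamma_1}{1+\sigma_2u}+\dfrac{\gamma_2}{1+\sigma_1u},&\sigma_1>\sigma_2,\\[8pt]\dfrac{\gamma_1}{1+\sigma_1u}+\dfrac{\gamma_2}{(1+\sigma_1u)^2},&\sigma_1=\sigma_2.\end{cases}$$

Both sides are meromorphic in $u$. On the left, each eigenvalue contributes a simple pole with residue $1/2$. Hence there are finitely many eigenvalues, say $d$, and each equals $\sigma_1/2$ or $\sigma_2/2$. Comparing the poles gives (c), where $d_1$ and $d_2$ are the two multiplicities in the first case. Letting $u\to\infty$ gives $\mathbb ED_{11}-\sum_r\lambda_r=m$.

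Finally, take the coordinates of $z$ to be orthonormal eigenfunctions multiplied by $\sqrt{\lambda_r}$. ∎

### A.5 The diagonal

If $\sigma_1>\sigma_2$, let
$$v=(a,b,z),\qquad[v,v']=\tfrac12(ab'+a'b)-z\cdot z'.$$
If $\sigma_1=\sigma_2$, let $v=(a,z)$ and $[v,v']=aa'-z\cdot z'$. In both cases $\mu_{ij}=[v_i,v_j]$ for $i\ne j$.

Equation (5) and Lemma A.4(a) give $\mathbb E_G\,z(G)=0$ for every admissible $G$. By (3), a linear relation among the coordinates of $v$ therefore cannot involve $a$ or $b$. So these coordinates are linearly independent.

**Lemma A.5.** *Almost surely, $\mu_{ii}=[v_i,v_i]-ma_i$.*

*Proof.* Let $\varepsilon_i=D_{ii}-|z_i|^2-ma_i$, which is a function of the type. By Lemma A.4, $\mathbb E\varepsilon=0$ and
$$|z([k])|^2+\varepsilon([k])\ge0\qquad(k\ge2).$$

Let $\phi$ be a function of the type with $|\phi|\le1$ that is orthogonal to $1$ and to $z$. The inequality still holds almost surely when the types are drawn with density $1+\phi$. Divide it by $k$ and let $k\to\infty$. The first term converges in law to the squared norm of a centered Gaussian vector, which has mass arbitrarily near zero. The second tends to $\mathbb E[\phi\varepsilon]$. So $\mathbb E[\phi\varepsilon]\ge0$.

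The same holds for $-\phi$. Hence $\varepsilon$ lies in the span of $1$ and $z$. Being centered, it equals $c\cdot z$ for some $c\in\mathbb R^d$. It remains to show that $c=0$.

We can write $[v_i,v_i]-\mu_{ii}=[\Lambda,v_i]$, where $\Lambda=(0,2m,-c)$ if $\sigma_1>\sigma_2$ and $\Lambda=(0,-c)$ otherwise. In both cases $[\Lambda,\Lambda]=-|c|^2$.

Let $r$ be the dimension of $v$, and split $[4r]$ into blocks $I,J,I',J'$ of size $r$. With positive probability, the matrices $\mu_{IJ}$ and $\mu_{I'J'}$ are both invertible. On this event, any two vectors satisfy
$$[v,v']=[v,v_J]\,\mu_{IJ}^{-1}\,[v_I,v'],$$
and likewise with $I',J'$. The formula for $I,J$ expresses $[v_i,v_i]$, and hence $[\Lambda,v_i]$, as a rational function of $\mu$ for each $i\in I'\cup J'$. These functions are homogeneous of degree one. The formula for $I',J'$ then does the same for $[\Lambda,\Lambda]$.

So on an event of positive probability determined by $\mu/M_{4r}$, the constant $|c|^2$ equals $M_{4r}$ times a function of $\mu/M_{4r}$. Given that it is positive, $M_{4r}$ is independent of $\mu/M_{4r}$. It also has no atoms, by (8) and Lemma A.2. Therefore $c=0$. ∎

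### A.6 The law of the latent vector

The array is now a known function of the i.i.d. vectors $v_i$, and
$$M(G)=a(G)\,(b(G)-m)-|z(G)|^2.\tag{9}$$
Since $\mu_{ii}\ge0$, we have $|z_i|^2\le a_i(b_i-m)$, so $v_i$ has an exponential moment. The Laplace transforms $L_G$ of $v(G)$ under $\mathbb E_G$ are therefore analytic on a common neighborhood of the origin.

Let $\xi\in\mathbb R^d$ be the variable dual to $z$, and let a bar denote averaging over orthogonal transformations of $\xi$. By Lemma A.2, (8), and (9), the law of $(a(G),b(G),|z(G)|)$ depends only on the size of $G$. The same is then true of $\overline{L_G}$. If $G$ and $H$ have equal size, it follows that
$$\overline{(L_G-L_H)^2}=\overline{L_{G\sqcup G}}-2\,\overline{L_{G\sqcup H}}+\overline{L_{H\sqcup H}}=0.$$
So $L_G=L_{n,k}$ depends only on the size. It is multiplicative under disjoint union, so $\log L_{n,k}$ is linear in $(n,k)$. We use this to define $L_{n,k}$ for all real $n$ and $k$.

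By (1), inserting the factor $M(G)$ into the Laplace transform gives $Q(n,k)L_{n+1,k}$. By (9), the insertion is a differential operator. After division by $L_{n,k}$, the resulting equation is polynomial in $(n,k)$, so it too holds for all real $n$ and $k$. We solve it in three cases. Throughout, $\nabla$ is the gradient and $\nabla^2$ the Laplacian in $\xi$.

**Case 1: $\sigma_2=0$.** Divide $a$ and $\mu$ by $\sigma_1$, and divide $z$ by $\sqrt{\sigma_1}$. With $\nu=n+k/\sigma_1$, we now have $Q=\nu(k-m)-dk/2$. Near $(s,\xi)=(1,0)$, write
$$L_{n,k}=\mathbb E_G\,e^{-(s-1)a(G)+\xi\cdot z(G)}=e^{\nu A+kB}.$$
At $\xi=0$, Lemma A.2 gives $A=-\log s$ and $B=0$. The equation is
$$-(k-m)\,\partial_sL_{n,k}-\nabla^2L_{n,k}=Q\,e^AL_{n,k}.$$
The coefficient of $\nu^2$ gives $\nabla A=0$, so $A=-\log s$. The coefficients of $k^2$ and $k$ give
$$\partial_sB+|\nabla B|^2=0,\qquad\nabla^2B=\frac d{2s}-m|\nabla B|^2 .$$

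Follow a characteristic $d\xi/ds=2\nabla B$ of the first equation. Along it, $\nabla B$ is constant, and the Hessian $\mathcal H$ of $B$ satisfies $d\mathcal H/ds=-2\mathcal H^2$. If $\kappa_r$ are its eigenvalues at $s=1$, then
$$\sum_{r=1}^d\frac{\kappa_r}{1+2\kappa_r(s-1)}=\frac d{2s}-m|\nabla B|^2$$
as rational functions of $s$. Comparing poles shows that every $\kappa_r$ is $1/2$, and hence $m|\nabla B|^2=0$. Both $B$ and $\nabla B$ vanish at $\xi=0$, so $B=|\xi|^2/(4s)$.

If $d=0$, then $\mu_{ij}=(a_i+a_j)/2$ for $i\neq j$ and $\mu_{ii}=(1-m)a_i$. This is family 3.

If $d\ge1$, then $m=0$ and $L_{0,1}=s^{-1/\sigma_1}e^{|\xi|^2/(4s)}$. This is the transform of $(\tau+|y|^2,\ y)$ in family 5, with $\rho=1/\sigma_1-d/2=\mathbb E\mu_{11}\ge0$.

**Case 2: $\sigma_1>\sigma_2>0$.** Divide $a$, $b$, $z$, and $\mu$ by $\sigma_1$, $\sigma_2$, $\sqrt{\sigma_1\sigma_2}$, and $\sigma_1\sigma_2$, respectively. Put $\nu_1=n+k/\sigma_1$ and $\nu_2=n+k/\sigma_2$, and near $(s,t,\xi)=(1,1,0)$ let
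$$L_{n,k}=\mathbb E_G\,e^{-(s-1)a(G)-(t-1)b(G)+\xi\cdot z(G)},\qquad\Box=\partial_s\partial_t-\nabla^2,\qquad\Delta=st-\tfrac14|\xi|^2.$$
Then
$$\Box L_{n,k}=\big(\nu_1\nu_2-\tfrac12d_2\nu_1-\tfrac12d_1\nu_2\big)L_{n+1,k},\qquad L_{n,k}\big|_{\xi=0}=s^{-\nu_1}t^{-\nu_2}.\tag{10}$$
For comparison, direct differentiation shows that $L^*_{n,k}=t^{\nu_1-\nu_2}\Delta^{-\nu_1}$ satisfies
$$\Box L^*_{n,k}=\nu_1(\nu_2-d/2)\,L^*_{n+1,k},\tag{11}$$
with the same values at $\xi=0$.

We use the following *uniqueness argument*. For fixed $k$, the system (10) recursively determines every $(\nabla^2)^jL_{n,k}$ at $\xi=0$. It therefore determines the analytic radial functions $\overline{L_{n,k}}$. Suppose the coefficients in (10) and (11) agree, for all $n$, at both $k$ and $2k$. Then $\overline{L_{n,k}}=L^*_{n,k}$ and $\overline{L_{n,k}^2}=\overline{L_{2n,2k}}=(L^*_{n,k})^2$. So $L_{n,k}$ has zero variance on each sphere, and $L_{n,k}=L^*_{n,k}$.

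The coefficients always agree at $k=0$, where $\nu_1=\nu_2$. Thus $L_{1,0}=1/\Delta$. Writing $\log L_{n,k}=\nu_1A+\nu_2B$, we get $A+B=-\log\Delta$.

Define $\{A,B\}=\frac12(\partial_sA\,\partial_tB+\partial_tA\,\partial_sB)-\nabla A\cdot\nabla B$. Comparing coefficients of $\nu_1$ and $\nu_2$ in (10) gives
$$\{A,A\}=\{B,B\}=0,\qquad\{A,B\}=\frac1{2\Delta},\qquad\Box A=-\frac{d_2}{2\Delta},\qquad\Box B=-\frac{d_1}{2\Delta}.$$
Hence $\varphi=(A-B)/2$ satisfies
$$\{\varphi,\Delta\}=0,\qquad\{\varphi,\varphi\}=-\frac1{4\Delta},\qquad\Box\varphi=\frac{d_1-d_2}{4\Delta}.$$

In the coordinates $\big((s+t)/2,\ (s-t)/2,\ \xi/2\big)$, the form $\Delta$ is the Minkowski quadratic form and $4\Box$ is the wave operator. The first equation says that $\varphi$ is constant along rays. So $\varphi$ is a function on an open subset of the hyperbolic space $\{\Delta=1\}$, which has dimension $d+1$. The other two equations say that its hyperbolic gradient has length one and its Laplace–Beltrami operator equals the constant $d_2-d_1$.

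We now use Cartan's theorem [21; 22, Ch. 3]. In a space of constant curvature $-1$, consider a local family of parallel hypersurfaces, each with constant mean curvature. Then each has constant principal curvatures. These take at most two distinct values, and if there are two, their product is $1$.

The level sets of $\varphi$ form such a family. If one of them has principal curvatures $\kappa_r$, then the level set at distance $u$ has principal curvatures $(\kappa_r+\omega)/(1+\kappa_r\omega)$, where $\omega=\tanh u$. Their sum equals $d_2-d_1$ for small $\omega$, and hence as a rational function of $\omega$. Its values at $\omega=1$ and $\omega=-1$ agree only if every $\kappa_r$ is $\pm1$. Cartan's theorem forbids both signs from occurring. So $|d_2-d_1|=d$, which means that $d_1d_2=0$.

After exchanging the roles of $a$ and $b$ if necessary, we have $d_1=0$. Now (10) and (11) agree for all $k$, and the uniqueness argument gives
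$$L_{0,1}=t^{-\rho-d/2}\Big(s-\frac{|\xi|^2}{4t}\Big)^{-\alpha},\qquad\alpha=\frac1{\sigma_1},\quad\rho=\frac1{\sigma_2}-\frac d2.\tag{12}$$
Here $\rho\ge0$, because $\alpha\rho=\mathbb E\mu_{11}$. Integrating first over $y$ and then over $w$ and $\tau$ shows that (12) is the transform of $(w,\ \tau+w|y|^2,\ wy)$. Substituting these vectors into $\mu_{ij}=[v_i,v_j]$ gives family 6.

**Case 3: $\sigma_1=\sigma_2>0$.** Divide $a$ and $z$ by $\sigma_1$, and divide $\mu$ by $\sigma_1^2$. With $\nu=n+k/\sigma_1$ and $L_{n,k}=\mathbb E_G\,e^{-2(s-1)a(G)+\xi\cdot z(G)}$, we have
$$\big(\tfrac14\partial_s^2-\nabla^2\big)L_{n,k}=\nu\big(\nu-\tfrac12(d-1)\big)L_{n+1,k},\qquad L_{n,k}\big|_{\xi=0}=s^{-2\nu}.$$
The functions $(s^2-|\xi|^2/4)^{-\nu}$ solve the same system. By the uniqueness argument, they equal $L_{n,k}$.

If $d=0$, then $\mu_{ij}=a_ia_j$ for all $i,j$. This is family 4.

If $d\ge1$, write $z=(z',z'')$, where $z''$ is the last coordinate. The vector $(a+z'',\ a-z'',\ z')$ has the transform (12) in dimension $d-1$, with $\alpha=1/\sigma_1$ and $\rho=\alpha-(d-1)/2$. Again $\alpha\rho=\mathbb E\mu_{11}\ge0$. In these coordinates the bilinear form is that of Case 2, so the array belongs to family 6.

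This completes the proof of Theorem 4.1. ∎
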